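# A Short Proof of the Oracle Property in Reduced Multivariate Varying-Coefficient Models

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Lian, Ma and Huang (2018) fit a multivariate varying-coefficient model with many covariates by spline least squares under a rank constraint and a SCAD penalty. Their main theorem assumes a bounded, well-conditioned design, sub-Gaussian errors, smooth coefficients, sufficiently strong signals, and growth conditions on the dimensions and the penalty level. It gives a local minimizer that discards the irrelevant covariates and converges at the oracle rate. We prove this theorem without covering numbers, chaining or matrix concentration theorems. One consequence of Jensen's inequality, adapted from the PAC-Bayesian literature, controls the design, the estimation error and the irrelevant covariates. The same proof weakens the conditions on the sample size and the penalty level.

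**Keywords:** Jensen's inequality; Oracle property; Reduced rank; Spline regression

**Short title:** A Short Proof of the Oracle Property

## 1 Introduction

In studies of gene and environment interactions, the effects of many genetic markers on several phenotypes may change with an environmental exposure. For subject $i$, let $\mathbf Y_i\in\mathbb R^q$ contain the responses, let $\mathbf X_i=(X_{i0},\ldots,X_{ip})^{\mathrm T}$ contain the covariates, with $X_{i0}=1$, and let $T_i\in[0,1]$ be the exposure. The multivariate varying-coefficient model is

$$
\mathbf Y_i=\sum_{j=0}^p X_{ij}\,\mathbf f_{0j}(T_i)+\mathbf E_i,\qquad 1\le i\le n, \tag{1}
$$

where each $\mathbf f_{0j}$ takes values in $\mathbb R^q$. He et al. (2018) reduce its $q(p+1)$ unknown functions to $r$ principal components by writing

$$
\mathbf f_{0j}=\mathbf D_{0j}\boldsymbol\beta_0,\qquad \mathbf D_{0j}\in\mathbb R^{q\times r},\quad \boldsymbol\beta_0=(\beta_{01},\ldots,\beta_{0r})^{\mathrm T}, \tag{2}
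$$

with the $\beta_{0\nu}$ orthonormal in $L_2[0,1]$. Their main result, Theorem 2, establishes the oracle property of a penalized spline estimator under the conditions recalled in Section 2.2.

Their proof first bounds the error of the oracle estimator, which knows the relevant covariates. It then shows that this estimator locally minimizes the penalized criterion. We keep this plan, which is familiar from Fan and Li (2001) and Kim et al. (2008). To carry it out, He et al. use four separate tools:

- the covering bound of Szarek (1982) for Grassmann manifolds;
- Dudley's entropy integral;
- a maximal inequality for Orlicz norms;
- an eigenvalue lemma modeled on Huang et al. (2004), whose proof is in their supplement.

We know of no other published proof of the theorem. Related results concern different estimators or models. Lian and Ma (2013) constrain the rank across responses, Klopp and Pensky (2013) use a nuclear norm penalty for a scalar response, and Zhang et al. (2024) use a tensor decomposition. The first two tools could be replaced by a standard argument from low-rank regression, which combines the duality of the nuclear and operator norms with nets on two spheres; see Negahban and Wainwright (2011). That route still requires bounding the size of the nets, passing from the nets to the spheres, and establishing concentration of the design.

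Our proof replaces all four tools by one lemma. Every random supremum in the problem is bounded by the maximum of a *bilinear* form over two norm balls. For the design, the arguments are two functions on one knot interval. For the errors, they are the two factors of a low-rank matrix, once the orthonormal factor is allowed to fill the whole operator norm ball. A quarter of such a maximum equals the average of the form over two balls of half the radius, so Jensen's inequality bounds it.

The averaging device is not ours. Catoni and Giulini (2017) smooth both arguments of a bilinear form with Gaussian measures, and Aden-Ali (2025) does the same for tensors. The closest precedent is Zhivotovskiy (2024, Section 2.1), who uses uniform measures on two Euclidean balls to bound a sample covariance matrix. Lemma A.1 below is that argument for arbitrary norms, written without relative entropy. Our contribution is the reduction of the whole theorem to this lemma. Apart from elementary facts, we quote only the classical spline approximation bound, which is already needed to state the theorem.

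Section 2 defines the estimator and states the results, and Section 3 concludes. Complete proofs are in the Appendices.

## 2 Method

### 2.1 Penalized Least Squares

We write $\|\cdot\|$ for the Euclidean norm of a vector, the Frobenius norm of a matrix, and the $L_2[0,1]$ norm of a scalar or vector function. The operator norm is $\|\cdot\|_{op}$.

Let $\mathbf b=(b_1,\ldots,b_K)^{\mathrm T}$ be an orthonormal basis of a space of splines of fixed order $m$. The knots are quasi-uniform: they partition $[0,1]$ into at most $K$ intervals, whose lengths lie between two fixed positive multiples of $1/K$. Partition $\mathbf C\in\mathbb R^{(p+1)q\times K}$ by rows into blocks $\mathbf C_0,\ldots,\mathbf C_p\in\mathbb R^{q\times K}$. For $1\le r\le K$, problem (11) of He et al. (2018) is to minimize

$$
Q(\mathbf C)=\frac1n\sum_{i=1}^n\Big\|\mathbf Y_i-\sum_{j=0}^pX_{ij}\mathbf C_j\mathbf b(T_i)\Big\|^2+\sum_{j=0}^p p_\lambda(\|\mathbf C_j\|)
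\quad\text{subject to }\operatorname{rank}(\mathbf C)\le r. \tag{3}
$$

An estimate $\widehat{\mathbf C}$ yields the functions $\widehat{\mathbf f}_j=\widehat{\mathbf C}_j\mathbf b$, and orthonormality gives $\|\mathbf C_j\mathbf b\|=\|\mathbf C_j\|$.

The SCAD penalty (Fan and Li, 2001) has $p_\lambda(0)=0$ and $p_\lambda'(x)=\min\{\lambda,(a\lambda-x)_+/(a-1)\}$ for a fixed $a>2$. We use only that

$$
p_\lambda(x)=\lambda x\ \text{ on }[0,\lambda],\qquad p_\lambda\text{ is constant on }[a\lambda,\infty). \tag{4}
$$

### 2.2 Asymptotic Analysis

The pairs $(\mathbf X_i,T_i)$, together called the design, are independent copies of $(\mathbf X,T)$. The relevant covariates are indexed by $S=\{0,\ldots,s\}$, where $1\le s\le p$, so that $\mathbf f_{0j}=\mathbf 0$ for $j>s$. All of $p,q,s,K,r$ and $\lambda$ may depend on $n$. Constants, including the generic constant $M$, depend neither on $n$ nor on any index. We write $a_n\ll b_n$ for $a_n/b_n\to0$.

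The regularity conditions are those of He et al. (2018).

**(C1)** $T$ has a continuous density on $[0,1]$ that lies between two positive constants.

**(C2)** Almost surely $\max_{j\le p}|X_j|\le M$. For every $t$, the eigenvalues of the matrix $\{\mathbb E(X_jX_{j'}\mid T=t)\}_{j,j'\in S}$ lie between two positive constants.

**(C3)** Given the design, the $\mathbf E_i$ are independent, and $\mathbb E\{\exp(\boldsymbol\eta^{\mathrm T}\mathbf E_i)\mid\text{design}\}\le\exp(\sigma^2\|\boldsymbol\eta\|^2)$ for a constant $\sigma$ and all $\boldsymbol\eta\in\mathbb R^q$.

**(C4)** Every row of every $\mathbf D_{0j}$ has norm at most $M$.

**(C5)** For a fixed $d$ with $1/2<d\le m-1/2$, each $g=\beta_{0\nu}$ satisfies $|g^{(d_0)}(t)-g^{(d_0)}(t')|\le M|t-t'|^{d-d_0}$, where $d_0$ is the largest integer strictly below $d$.

We have made explicit some conventions that the original paper leaves tacit. In particular, its proof applies (C3) to vectors $\boldsymbol\eta$ that depend on the design, and its approximation and eigenvalue bounds presuppose regular knots.

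We first give a result that does not involve smoothness.

**Theorem 1.** *Assume model* (1) *and* (C1)–(C3). *Let $\mathbf C^*$ be a nonrandom matrix of rank at most $r$ with $\mathbf C^*_j=\mathbf 0$ for $j>s$, and put*

$$
\alpha_n^2=\sum_{j=0}^s\|\mathbf f_{0j}-\mathbf C^*_j\mathbf b\|^2,\qquad
\rho_n^2=\frac{r(sq+K-r)}{n}+\alpha_n^2.
$$

*Suppose that*

$$
Ks(s+\log K)\ll n
\qquad\text{and}\qquad
\frac{\log p}{n}+\rho_n^2\ll\lambda^2\ll\min_{j\le s}\|\mathbf f_{0j}\|^2. \tag{5}
$$

*Then, with probability tending to one,* (3) *has a local minimizer $\widehat{\mathbf C}$ with $\widehat{\mathbf C}_j=\mathbf 0$ for all $j>s$. It satisfies*

$$
\|\widehat{\mathbf C}-\mathbf C^*\|^2=O_p(\rho_n^2),\qquad
\sum_{j=0}^p\|\widehat{\mathbf f}_j-\mathbf f_{0j}\|^2=O_p(\rho_n^2).
$$

The theorem of He et al. concerns a particular $\mathbf C^*$, defined through the following classical fact (de Boor, 2001, Chapter XII). If $g$ satisfies (C5) and all knot intervals have length at most $\delta$, then some spline $\widetilde g$ of order $m$ satisfies

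$$
\sup_{t\in[0,1]}|g(t)-\widetilde g(t)|\le M\delta^d. \tag{6}
$$

Here $M$ depends only on $m$, $d$ and the constant in (C5). Choose $\mathbf a_{0\nu}\in\mathbb R^K$ with $\sup_t|\beta_{0\nu}(t)-\mathbf a_{0\nu}^{\mathrm T}\mathbf b(t)|\le MK^{-d}$, and set

$$
\mathbf C^*_j=\mathbf D_{0j}(\mathbf a_{01},\ldots,\mathbf a_{0r})^{\mathrm T},\qquad 0\le j\le p. \tag{7}
$$

This is the true coefficient matrix in the sense of He et al.

**Theorem 2** (He et al., 2018, Theorem 2). *Assume* (1), (2) *and* (C1)–(C5). *Suppose that $K\to\infty$, $Ks^2\log(Ks)/n\to0$, and*

$$
\frac{Kq\log(Kpq)}{n}+\frac{r(sq+K-r)}{n}+\frac{sq}{K^{2d}}\ll\lambda^2\ll\min_{j\le s}\|\mathbf f_{0j}\|^2. \tag{8}
$$

*Then, with probability tending to one,* (3) *has a local minimizer $\widehat{\mathbf C}$ with $\widehat{\mathbf C}_j=\mathbf 0$ for all $j>s$. With $\mathbf C^*$ as in* (7), *both $\|\widehat{\mathbf C}-\mathbf C^*\|^2$ and $\sum_{j=0}^p\|\widehat{\mathbf f}_j-\mathbf f_{0j}\|^2$ are*

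$$
O_p\left(\frac{r(sq+K-r)}{n}+\frac{sq}{K^{2d}}\right). \tag{9}
$$

Theorem 1 is proved in Appendix A, and Theorem 2 is deduced from it in Appendix B.

Condition (5) has $\log p$ where (8) has $Kq\log(Kpq)$. For example, fix $s,q,r$ and the nonzero coefficient functions, and take $K\asymp n^{1/(2d+1)}$. Under (C1)–(C5), a penalty level satisfying (5) exists whenever $\log p\ll n$, whereas (8) requires $\log p\ll n/K$. A penalty level in which $\log p$ enters additively was obtained for linear reduced-rank regression by She (2017).

**Remark 1.** He et al. allow $r$ to grow with $n$. Appendix B shows that orthonormality and (C5) in fact keep $r$ bounded. Theorem 1 makes no use of this and also covers growing $r$. Suppose that the Hölder condition in (C5) is imposed on the coordinates of the $\mathbf f_{0j}$ instead of on the $\beta_{0\nu}$. The blocks $\mathbf C^*_j=\int_0^1\mathbf f_{0j}\mathbf b^{\mathrm T}$ then form a matrix of rank at most $r$, by (2), and $\alpha_n^2\le MsqK^{-2d}$, by (6). Under (C1)–(C3) and (5), the rate (9) therefore holds for any $r\le K$.

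## 3 Conclusion

The oracle property of the reduced multivariate varying-coefficient model follows from one bound on random bilinear forms and two expansions of a square. The rank constraint enters the stochastic bounds only through the number of entries in two matrix factors, so the geometry of Stiefel and Grassmann manifolds is not needed. Like the original theorem, our results concern a suitable local minimizer. They do not show that a given algorithm finds it.

## Appendix A: Proof of Theorem 1

We begin with the averaging inequality.

**Lemma A.1.** *Let $\mathcal U$ and $\mathcal V$ be the closed unit balls of two real normed spaces whose dimensions sum to $N<\infty$. Let $B$ be a random bilinear form with $\mathbb E e^{B(u,v)}\le e^\kappa$ for all $u\in\mathcal U$ and $v\in\mathcal V$. Then, for every $x$,*

$$
\mathbb P\Big(\max_{\mathcal U\times\mathcal V}B>4x\Big)\le2^Ne^{\kappa-x}.
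$$

*Proof.* Let $\mu$ be the uniform probability measure on $\mathcal U\times\mathcal V$. For a given realization of $B$, let $(u^*,v^*)$ be a maximizer. The set $\frac12(u^*+\mathcal U)\times\frac12(v^*+\mathcal V)$ lies in $\mathcal U\times\mathcal V$ by convexity and has measure $2^{-N}$. By bilinearity, the average of $B$ over this set is $B(u^*/2,v^*/2)=\frac14\max B$. Jensen's inequality gives

$$
\exp\big(\tfrac14\max B\big)\le2^N\int_{\mathcal U\times\mathcal V}e^B\,d\mu.
$$

The right side has expectation at most $2^Ne^\kappa$, and Markov's inequality completes the proof. $\square$

Stack the observations into the following vectors of $\mathbb R^{nq}$:

$$
\mathbf y=\frac{(\mathbf Y_i)_{i\le n}}{\sqrt n},\qquad
\mathbf e=\frac{(\mathbf E_i)_{i\le n}}{\sqrt n},\qquad
\mathcal Z\mathbf C=\frac1{\sqrt n}\Big(\sum_{j=0}^pX_{ij}\mathbf C_j\mathbf b(T_i)\Big)_{i\le n}.
$$

The map $\mathcal Z$ is linear, and the loss in (3) is $\|\mathbf y-\mathcal Z\mathbf C\|^2$. We say that $\mathbf C$ is supported on $J$ if $\mathbf C_j=\mathbf 0$ for $j\notin J$. Conditioning on $T$ and using (C1) and (C2) gives

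$$
\mathbb E\Big\{\sum_{j\le s}X_jg_j(T)\Big\}^2\asymp\sum_{j\le s}\|g_j\|^2, \tag{A.1}
$$

uniformly over $g_0,\ldots,g_s\in L_2[0,1]$.

The next lemma is the sample version of (A.1). We work on one knot interval at a time, as is customary in spline regression; see Huang (2003).

**Lemma A.2.** *Under the assumptions of Theorem 1, there are a constant $\gamma$ and events $\Omega_n$, determined by the design, such that $\mathbb P(\Omega_n)\to1$ and, on $\Omega_n$,*

$$
\gamma^{-1}\|\mathbf C\|\le\|\mathcal Z\mathbf C\|\le\gamma\|\mathbf C\|
$$

*for all $\mathbf C$ supported on $S$. The upper bound also holds for all $\mathbf C$ supported on a single index.*

*Proof.* Fix a knot interval $I$. Consider the random variables $u=\sum_{j\le s}X_jg_j(T)$, where each $g_j$ is a polynomial of degree less than $m$ on $I$ and vanishes elsewhere. By (A.1), they form a space of dimension $m(s+1)$ with norm $(\mathbb Eu^2)^{1/2}$. Write $\mathcal U$ for its unit ball and $u_i$ for the value of $u$ at $(\mathbf X_i,T_i)$.

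Equivalence of norms on polynomials of degree less than $m$, rescaled to $I$, gives $\sup g_j^2\le MK\|g_j\|^2$. By the Cauchy–Schwarz inequality, (C2) and (A.1), every $u\in\mathcal U$ therefore satisfies $u^2\le L:=MKs$. Hence $|uv|\le L$ and $\mathbb E(uv)^2\le L$ for $u,v\in\mathcal U$.

Put $\theta=1/(16L)$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\mathbb Ee^{\theta uv}\le\exp(\theta\,\mathbb Euv+\theta^2L)$. Thus Lemma A.1 applies to

$$
B(u,v)=\theta\sum_{i=1}^n(u_iv_i-\mathbb Euv)
$$

with $\kappa=n\theta^2L$. Take $x=n\theta/8$, and then $v=\pm u$. By homogeneity,

$$
\frac12\,\mathbb Eu^2\le\frac1n\sum_{i=1}^nu_i^2\le\frac32\,\mathbb Eu^2\quad\text{for all }u\text{ in the space}, \tag{A.2}
$$

except with probability at most $4^{m(s+1)}e^{-n/(256L)}$. There are at most $K$ intervals, and $n/L\gg s+\log K$ by (5). So the event $\Omega_n$ that (A.2) holds for every interval has probability tending to one.

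Each coordinate of $\sum_{j\le s}X_j\mathbf C_j\mathbf b(T)$ is a sum of such variables $u$, one for each interval, with disjoint supports. Summing (A.2) over intervals and coordinates and using (A.1) proves the two-sided bound.

Finally, let $\mathbf C$ be supported on $\{j\}$, and form $\mathbf C'$ by moving its block to position $0$. Since $|X_{ij}|\le M$ and $X_{i0}=1$, we have $\|\mathcal Z\mathbf C\|\le M\|\mathcal Z\mathbf C'\|$. Enlarging $\gamma$ gives the last claim. $\square$

We now apply Lemma A.1 to the errors. Put $h=r(sq+K-r)\ge1$ and

$$
W_J=\max\{\langle\mathbf e,\mathcal Z\mathbf C\rangle:\ \mathbf C\text{ supported on }J,\ \operatorname{rank}(\mathbf C)\le2r,\ \|\mathbf C\|\le1\}.
$$

A maximum over $j>s$ is read as zero if $s=p$.

**Lemma A.3.** *Under the assumptions of Theorem 1,*

$$
W_S=O_p\big(\sqrt{h/n}\big),\qquad \max_{j>s}W_{\{j\}}=O_p\big(\sqrt{(h+\log p)/n}\big).
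$$

*Proof.* Let $J$ be $S$ or a single index. Put $\ell=|J|q\le2sq$ and $k=\min(r,\ell)$, and identify matrices supported on $J$ with $\ell\times K$ matrices. Define

$$
\mathcal U=\{\mathbf D\in\mathbb R^{\ell\times2k}:\|\mathbf D\|\le1\},\qquad
\mathcal V=\{\mathbf A\in\mathbb R^{K\times2k}:\|\mathbf A\|_{op}\le1\}.
$$

Then $\|\mathbf D\mathbf A^{\mathrm T}\|\le1$ on $\mathcal U\times\mathcal V$. Every $\mathbf C$ in the definition of $W_J$ has rank at most $2k$ and is such a product. Indeed, take the columns of $\mathbf A$ to be an orthonormal basis of its row space, padded with zero columns, and let $\mathbf D=\mathbf C\mathbf A$. The two dimensions sum to

$$
N=2\{k\ell+kr+k(K-r)\}\le2\{2r\ell+r(K-r)\}\le8h.
$$

Condition on a design in $\Omega_n$, and let $\tau\ge h$. By (C3) and Lemma A.2, the form

$$
B(\mathbf D,\mathbf A)=\sqrt{n\tau}\,\langle\mathbf e,\mathcal Z(\mathbf D\mathbf A^{\mathrm T})\rangle
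$$

satisfies the hypothesis of Lemma A.1 with $\kappa=\sigma^2\gamma^2\tau$. Taking $x=\kappa+9\tau$ gives

$$
\mathbb P\Big\{W_J>4(\sigma^2\gamma^2+9)\sqrt{\tau/n}\ \Big|\ \text{design}\Big\}\le2^{8h}e^{-9\tau}\le e^{-\tau}.
$$

For $c>0$, use $\tau=h+c$ when $J=S$. For the single indices $j>s$, use $\tau=h+\log p+c$ and a union bound. In both cases the exceptional probability is at most $e^{-c}+\mathbb P(\Omega_n^c)$, which proves the lemma. $\square$

The theorem now follows in two steps.

*Step 1: the rate of the oracle estimator.* Let $\mathcal M$ be the closed set of matrices supported on $S$ with rank at most $r$. On $\Omega_n$ the loss is coercive on $\mathcal M$, so it attains its minimum there. Let $\widehat{\mathbf C}$ be any minimizer, and set $\widehat{\mathbf C}=\mathbf 0$ off $\Omega_n$.

Put $\boldsymbol\Delta=\widehat{\mathbf C}-\mathbf C^*$ and $\mathbf R=\mathbf y-\mathbf e-\mathcal Z\mathbf C^*$. Applying (A.1) to each response gives $\mathbb E\|\mathbf R\|^2\le M\alpha_n^2$. Since $\mathbf C^*\in\mathcal M$, the matrix $\boldsymbol\Delta$ is supported on $S$ and has rank at most $2r$. On $\Omega_n$, expanding $\|\mathbf y-\mathcal Z\widehat{\mathbf C}\|^2\le\|\mathbf y-\mathcal Z\mathbf C^*\|^2$ yields

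$$
\gamma^{-2}\|\boldsymbol\Delta\|^2\le\|\mathcal Z\boldsymbol\Delta\|^2\le2\langle\mathbf e+\mathbf R,\mathcal Z\boldsymbol\Delta\rangle\le2(W_S+\gamma\|\mathbf R\|)\|\boldsymbol\Delta\|.
$$

Lemma A.3 and the triangle inequality now give both rates:

$$
\|\boldsymbol\Delta\|=O_p(\rho_n),\qquad
\Big(\sum_{j=0}^p\|\widehat{\mathbf f}_j-\mathbf f_{0j}\|^2\Big)^{1/2}\le\|\boldsymbol\Delta\|+\alpha_n=O_p(\rho_n). \tag{A.3}
$$

*Step 2: local minimality.* By (A.3), $\|\widehat{\mathbf C}_j\|=\|\widehat{\mathbf f}_j\|\ge\|\mathbf f_{0j}\|-O_p(\rho_n)$ uniformly in $j$. On $\Omega_n$ we also have $\|\mathbf y-\mathbf e-\mathcal Z\widehat{\mathbf C}\|\le\|\mathbf R\|+\gamma\|\boldsymbol\Delta\|=O_p(\rho_n)$. By (5) and Lemma A.3, with probability tending to one, $\Omega_n$ occurs and $\mathbf G=\widehat{\mathbf C}$ satisfies

$$
\min_{j\le s}\|\mathbf G_j\|>a\lambda,\qquad
\max_{j>s}W_{\{j\}}+\gamma\|\mathbf y-\mathbf e-\mathcal Z\mathbf G\|<\frac\lambda2. \tag{A.4}
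$$

Fix such a sample. Let $\mathbf C$ have rank at most $r$, and write $\mathbf C=\mathbf G+\sum_{j>s}\mathbf C^{[j]}$, where $\mathbf G$ is supported on $S$ and $\mathbf C^{[j]}$ on $\{j\}$. Setting rows to zero cannot increase the rank, so $\mathbf G\in\mathcal M$ and each $\mathbf C^{[j]}$ has rank at most $r$.

If $\mathbf C$ is close enough to $\widehat{\mathbf C}$, then $\|\mathbf C_j\|\le\lambda$ for $j>s$, and $\mathbf G$ satisfies the strict inequalities (A.4) by continuity. Splitting $\mathbf y-\mathcal Z\mathbf G$ into $\mathbf e$ and $\mathbf y-\mathbf e-\mathcal Z\mathbf G$ shows that $\langle\mathbf y-\mathcal Z\mathbf G,\mathcal Z\mathbf C^{[j]}\rangle\le\lambda\|\mathbf C_j\|/2$ for $j>s$. Therefore

$$
\begin{aligned}
\|\mathbf y-\mathcal Z\mathbf C\|^2
&\ge\|\mathbf y-\mathcal Z\mathbf G\|^2-2\sum_{j>s}\langle\mathbf y-\mathcal Z\mathbf G,\mathcal Z\mathbf C^{[j]}\rangle\\
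&\ge\|\mathbf y-\mathcal Z\widehat{\mathbf C}\|^2-\lambda\sum_{j>s}\|\mathbf C_j\|.
\end{aligned}
$$

By (4) and the first inequality in (A.4), the penalty at $\mathbf C$ exceeds the penalty at $\widehat{\mathbf C}$ by exactly $\lambda\sum_{j>s}\|\mathbf C_j\|$. Thus $Q(\mathbf C)\ge Q(\widehat{\mathbf C})$, and $\widehat{\mathbf C}$ is a local minimizer of (3). Its blocks with $j>s$ vanish by construction. $\square$

## Appendix B: Proof of Theorem 2

The matrix $\mathbf C^*$ in (7) has rank at most $r$. It is supported on $S$, because $\|\mathbf D_{0j}\|=\|\mathbf f_{0j}\|=0$ for $j>s$. The Cauchy–Schwarz inequality and (C4) give

$$
\alpha_n^2\le\sum_{j\le s}\|\mathbf D_{0j}\|^2\sum_{\nu=1}^r\|\beta_{0\nu}-\mathbf a_{0\nu}^{\mathrm T}\mathbf b\|^2\le M\,sq\,r\,K^{-2d}.
$$

To remove the factor $r$, use (6) to choose one spline space, independent of $n$, that contains a function within distance $1/2$ of each $\beta_{0\nu}$. Let $\phi_1,\ldots,\phi_{K_*}$ be an orthonormal basis of this space. The projection of each unit vector $\beta_{0\nu}$ onto it has squared norm at least $3/4$. Bessel's inequality for the orthonormal family $\{\beta_{0\nu}\}$ then gives

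$$
\frac{3r}{4}\le\sum_{k=1}^{K_*}\sum_{\nu=1}^r\langle\phi_k,\beta_{0\nu}\rangle^2\le K_*.
$$

Hence $\alpha_n^2\le MsqK^{-2d}$.

For $K\ge3$ we have $Ks(s+\log K)\le2Ks^2\log(Ks)$ and $\log p\le Kq\log(Kpq)$. The assumptions of Theorem 2 therefore imply (5), and Theorem 1 gives all the conclusions. $\square$
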